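# Linear inequalities for regression games without super players

Claude

*Autonomous unpublished manuscript*

**Abstract** A regression game assigns to each coalition of regressors the variance that it explains. Pintér (2011) showed that these games form a convex cone which is dense in the monotone games, provided that a player may be an arbitrarily large group of regressors. We study the closed convex cone generated by the games with one regressor per player. It is the cone of monotone games for at most three players. For four or more players it is smaller and not polyhedral: we find a continuum of sharp linear inequalities, among them $R^2_{12}+R^2_{23}+R^2_{34}\le R^2_{13}+R^2_{14}+R^2_{24}+\sqrt5\,R^2_{1234}$. For $n$ regressors, the largest possible trace norm of the matrix $(R^2_{ij})$ has order $n\log n$. Consequently, the distance of the Paley graph games from the cone, in the maximum norm, tends to the largest possible value $1/2$. This last statement remains true for groups of any fixed size.

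**Keywords** TU game · Regression game · Coefficient of determination · Linear inequality · Monotone game

## 1 Introduction

Suppose that a variable is regressed on every subset of $n$ explanatory variables, and that all the fits are recorded. The fit cannot decrease when a regressor is added. Is there any other linear inequality which these numbers satisfy in every model?

The fits form a transferable utility (TU) cooperative game. Pintér (2011) calls it a regression game, and shows that the regression games form a convex cone containing the interior of the monotone games. On this he builds an axiomatization of the Shapley value. In his class, therefore, the answer is no.

His players, however, are *super players*, that is, groups of regressors of any size. They serve two purposes in his paper: they make the class convex, and they are used to approximate simple games. We separate the two. We keep one regressor per player, call the resulting games ordinary, and allow arbitrary sums and limits of them. Such sums arise when explained variances are added over several populations or several explained variables. The cone obtained in this way consists exactly of the games that satisfy every linear inequality valid for ordinary models.

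*The first main result* (Theorem 1) is that four regressors obey inequalities which do not follow from monotonicity. For every $s\ge0$,

$$s\,(R^2_{23}-R^2_{14})+(R^2_{12}-R^2_{13})+(R^2_{34}-R^2_{24})\le\max\{\sqrt{4+s^2},\,1+s\}\;R^2_{1234}.$$

The constant is best possible for every $s$, whereas monotonicity gives only $2+s$. Nothing is assumed about the correlations. It follows that for $n\ge4$ no finite list of linear inequalities implies all the others. For $n\le3$ monotonicity implies them all.

*The second main result* (Theorem 2) is that the matrix of the fits of pairs of regressors has trace norm $O(n\log n)$, and that this order is attained. Monotone games reach the order $n^{3/2}$. This gives explicit simple games which sums of ordinary games approximate asymptotically no better than a constant does. Super players of bounded size do not help either (Corollary 3).

We also identify games for which super players are unnecessary. Every weighted majority game is a limit of ordinary games. A simple game whose minimal winning coalitions are the edges of a graph is such a limit if and only if the graph has no induced path on four vertices.

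The earlier work falls into three groups. The Shapley decomposition of $R^2$ appears in Chevan and Sutherland (1991) and Lipovetsky and Conklin (2001). Huettner and Sunder (2012) support it axiomatically, Acemoglu et al. (2026) treat generalized linear models, and Delbianco and Tohmé (2026) study the core of a different explained-variance game. These papers are about dividing the fit. On the question of which games occur, the closest work we know is Pintér (2011), whose Lemma 7 obtains the unweighted threshold games as limits of ordinary games.

A second group concerns relations among the fits. Hamilton (1987) and Waller (2011) discuss the failure of subadditivity, and Das and Kempe (2011) prove approximate submodularity with constants depending on eigenvalues. Polynomial identities among the principal minors of a covariance matrix are given by Holtz and Sturmfels (2007). We know of no earlier linear inequality, beyond the consequences of monotonicity, that holds for all correlation matrices. The picture resembles that for entropy, where new inequalities first appear with four variables (Zhang and Yeung, 1998) and infinitely many are needed (Matúš, 2007).

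Thirdly, a model generating a simple game is a kind of secret sharing scheme; see Dibert and Csirmaz (2014) for Gaussian schemes. Our choice of the four-vertex path comes from Benaloh and Leichter (1990), who showed that it has no ideal scheme. Such results about exact schemes do not pass to limits of regression games. A connected graph has an ideal scheme only if it is complete multipartite (Brickell and Davenport, 1991), yet the triangle with a pendant edge gives a limit of ordinary games.

Section 2 introduces the cone and settles the case of three players. Section 3 is about four regressors, and Section 4 is about many.

## 2 Ordinary regression games

Notation: $N=\{1,\dots,n\}$ is the player set. A game is a real function $v$ on the subsets of $N$ with $v(\emptyset)=0$, and $\mathrm{Mon}^N$ is the cone of monotone games. We write $v(ij)$ for $v(\{i,j\})$, so that $v(ii)=v(\{i\})$, and similarly for other coalitions. The distance of games $v$ and $w$ is $\max_S|v(S)-w(S)|$.

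For a matrix $M$, $\|M\|$ is the largest singular value and $\|M\|_1$, the trace norm, is the sum of the singular values. For real $M$,

$$\|M\|_1=\max\Big\{\sum_{i,j}h_{ij}m_{ij}\;\Big|\;H\text{ real},\ \|H\|\le1\Big\}.\tag{1}$$

Random variables are centered, have finite variance, and are regarded as vectors with the covariance as inner product. Every finite system of vectors in a Euclidean space arises in this way. In particular, our inequalities also hold for the sample fits of any data set.

**Definition 1** Let $\eta$ be the explained variable, and let each player own finitely many regressors. Let $p_S$ be the orthogonal projection of $\eta$ onto the span of the regressors owned by the members of $S$. The *regression game* of this model is $v(S)=\|p_S\|^2$. It is *ordinary* if each player $i$ owns a single regressor $\xi_i$.

Thus $R^2_S=v(S)/\|\eta\|^2$.

**Definition 2** $\mathcal K^N_d$ is the smallest closed convex cone containing the regression games in which every player owns at most $d$ regressors. We write $\mathcal K^N=\mathcal K_1^N$.

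Clearly $\mathcal K_d^N\subseteq\mathrm{Mon}^N$. To prove a homogeneous linear inequality on $\mathcal K_d^N$, it suffices to prove it for a single model. Replacing $\eta$ by $p_N$ does not change the game, so, apart from the zero game, we may then assume that $\|\eta\|^2=v(N)=1$.

**Definition 3** A *simple game* is a monotone game $g$ with values in $\{0,1\}$ and $g(N)=1$. It is a *weighted majority game* if there are weights $w_i\ge0$ and a quota $q>0$ such that $g(S)=1$ exactly when $w(S)=\sum_{i\in S}w_i\ge q$. For a graph $G$ on $N$ with at least one edge, the *graph game* $g_G$ is the simple game with $g_G(S)=1$ exactly when $S$ contains an edge.

The graph games are Pintér's generalized unanimity games on two-member coalitions.

**Proposition 1** *Every weighted majority game is a limit of ordinary regression games.*

We take the vectors of Shamir's (1979) threshold scheme and encode the weights in the sizes of the evaluation points.

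*Proof* After lowering $q$ slightly and perturbing the weights, we may assume that the weights are positive and distinct, and that no coalition has weight exactly $q$. For $0<\varepsilon<1$ put $x_i=\varepsilon^{w_i}$. Let $v_\varepsilon$ be generated by the following vectors of $\mathbb R^{n+1}$:

$$\eta=(1,0,\dots,0),\qquad \xi_i=(\varepsilon^q,x_i,x_i^2,\dots,x_i^n).$$

Fix $S$ with $k=|S|\ge1$. For $\lambda\in\mathbb R^S$ put $\mu_l=\sum_{i\in S}\lambda_ix_i^l$, so that $\sum_{i\in S}\lambda_i\xi_i=(\varepsilon^q\mu_0,\mu_1,\dots,\mu_n)$. The value $v_\varepsilon(S)$ is the largest squared cosine between $\eta$ and such a vector. Hence

$$v_\varepsilon(S)=\frac{\varepsilon^{2q}}{\varepsilon^{2q}+m_S},\qquad m_S=\min\{\mu_1^2+\dots+\mu_n^2\mid\mu_0=1\}.$$

Write $\prod_{i\in S}(t-x_i)=\sum_{j=0}^kc_jt^j$. Then $c_k=1$, $|c_j|\le2^n$, $|c_0|=\varepsilon^{w(S)}$, and

$$\sum_{j=0}^kc_j\mu_{j+l}=0\qquad(l\ge0).\tag{2}$$

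Below, the implied constants depend only on $n$. The case $l=0$ of (2) gives $c_0^2=O(m_S)$. Conversely, since the $x_i$ are distinct, we can choose $\lambda$ with $\mu_0=1$ and $\mu_1=\dots=\mu_{k-1}=0$. Then (2) gives $\mu_k=-c_0$ and, recursively, $\mu_l=O(|c_0|)$ for $k\le l\le n$.

So $m_S$ has the exact order $\varepsilon^{2w(S)}$. As $\varepsilon\to0$, $v_\varepsilon(S)$ tends to $1$ if $w(S)>q$, and to $0$ if $w(S)<q$. ∎

**Corollary 1** *If $n\le3$, then $\mathcal K^N=\mathrm{Mon}^N$.*

*Proof* A monotone game $v$ is a nonnegative combination of the indicators of its level sets $\{S\mid v(S)\ge t\}$, $0<t\le v(N)$, and these are simple games. Up to relabelling, a simple game with at most three players either requires a given number of members of a given set, or has weights $(2,1,1)$ and quota $2$ or $3$. Now apply Proposition 1. ∎

All simple games are needed in this argument. Contrary to Lemma 4 of Pintér (2011), the game with minimal winning coalitions $\{1\}$ and $\{2,3\}$ is not in the cone of the generalized unanimity games. His density theorem is unaffected, since his super player construction extends to every simple game. None of our proofs uses that theorem.

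## 3 Four regressors

In this section $n\ge4$, except in Proposition 2. For a game $v$ we put

$$X=v(23)-v(14),\qquad Y=v(12)-v(13),\qquad Z=v(34)-v(24).$$

For the graph game of the path $1-2-3-4$ we have $X=Y=Z=v(1234)=1$. The following models turn out to be extremal.

*Example 1* Let $\zeta,e,f$ be orthonormal, and let

$$\xi_1=\zeta,\quad\xi_2=\zeta+\varepsilon e,\quad\xi_3=\zeta+\varepsilon f,\quad\xi_4=\zeta+\varepsilon(e+f),\qquad\eta=e\cos\theta-f\sin\theta.$$

Any further regressors are orthogonal to $\zeta,e,f$. Then $v(1234)=v(N)=1$. For distinct $i,j\le4$, the plane of $\xi_i$ and $\xi_j$ is spanned by $\xi_i$, which tends to $\zeta$ as $\varepsilon\to0$, and by the fixed vector $(\xi_j-\xi_i)/\varepsilon$. In the limit, therefore,

$$v(12)=v(34)=\cos^2\theta,\qquad v(13)=v(24)=\sin^2\theta,$$

$$v(23)=\frac{1+\sin2\theta}2,\qquad v(14)=\frac{1-\sin2\theta}2.$$

Thus $X=\sin2\theta$ and $Y=Z=\cos2\theta$.

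**Theorem 1** *Let $s\ge0$ and $c(s)=\max\{\sqrt{4+s^2},\,1+s\}$. Every $v\in\mathcal K^N$ satisfies*

$$sX+Y+Z\le c(s)\,v(1234).\tag{3}$$

*For every $s\ge0$, equality holds for some limit of ordinary regression games with $v(1234)=v(N)=1$.*

The proof has two ingredients. The first is an identity between fitted values and residuals, which holds because each player has only one regressor. The second turns this identity into a statement about $X$, $Y$ and $Z$.

Consider an ordinary model with $\|\eta\|=1$. Put

$$A_0=\{2,3\},\ A_1=\{1,2\},\ A_2=\{3,4\},\qquad B_0=\{1,4\},\ B_1=\{1,3\},\ B_2=\{2,4\},$$

and define $\alpha_k,\beta_k\in[0,\pi/2]$ by $v(A_k)=\cos^2\alpha_k$ and $v(B_k)=\sin^2\beta_k$. Then $X,Y,Z$ are the numbers

$$v(A_k)-v(B_k)=\cos(\alpha_k+\beta_k)\cos(\alpha_k-\beta_k)=\tfrac12(\cos2\alpha_k+\cos2\beta_k),\qquad k=0,1,2.\tag{4}$$

In the next two lemmata we assume that

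$$X+Y>1\quad\text{and}\quad X+Z>1.\tag{5}$$

Every difference $v(A_k)-v(B_l)$ is at most $1$, and $X+Y$ can be written as a sum of two such differences in two ways. The same holds for $X+Z$. Hence (5) implies $v(A_k)>v(B_l)$, that is,

$$\alpha_k+\beta_l<\pi/2,\qquad\text{whenever }k,l\in\{0,1\}\text{ or }k,l\in\{0,2\}.\tag{6}$$

In particular $X,Y,Z>0$. For $k=1,2$ define

$$T_k=\frac{\cos(\alpha_0+\beta_k)\cos(\alpha_k+\beta_0)}{\cos(\alpha_0-\beta_0)\cos(\alpha_k-\beta_k)},\qquad\Sigma_k=\alpha_0+\beta_0+\alpha_k+\beta_k.$$

**Lemma 1** *Under (5), $T_1+T_2\le1$.*

*Proof* By (6), the vectors $p_{A_k}$ and $\eta-p_{B_l}$ are nonzero. Let $a_k$ and $b_l$ be the unit vectors in their directions, and put $m_{kl}=\langle a_k,b_l\rangle$. The vectors $a_k$ and $b_l$ make the angles $\alpha_k$ and $\beta_l$ with $\eta$. By the triangle inequality for angles, for the pairs in (6),

$$0<\cos(\alpha_k+\beta_l)\le m_{kl}\le\cos(\alpha_k-\beta_l).\tag{7}$$

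Write $a_0=\lambda_2\xi_2+\lambda_3\xi_3$ and $a_1=\kappa_1\xi_1+\kappa_2\xi_2$. The vector $b_0$ is orthogonal to $\xi_1$ and $\xi_4$, and $b_1$ is orthogonal to $\xi_1$ and $\xi_3$. Therefore

$$m_{01}=\lambda_2\langle\xi_2,b_1\rangle,\qquad m_{10}=\kappa_2\langle\xi_2,b_0\rangle,\qquad m_{11}=\kappa_2\langle\xi_2,b_1\rangle,$$

and so $m_{01}m_{10}/m_{11}=\lambda_2\langle\xi_2,b_0\rangle$. Exchanging $1\leftrightarrow4$ and $2\leftrightarrow3$ among the players gives $m_{02}m_{20}/m_{22}=\lambda_3\langle\xi_3,b_0\rangle$. The two right-hand sides add up to $m_{00}$, hence

$$\frac{m_{01}m_{10}}{m_{00}m_{11}}+\frac{m_{02}m_{20}}{m_{00}m_{22}}=1.$$

By (7), the two fractions are at least $T_1$ and $T_2$ respectively. ∎

**Lemma 2** *Under (5),*

$$2XY(2T_1-1)\ge X^2+Y^2-1+\cos^2\Sigma_1,$$

$$2XZ(2T_2-1)\ge X^2+Z^2-1+\cos^2\Sigma_2.$$

*Proof* By symmetry it suffices to prove the first inequality. Put

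$$\sigma=\alpha_0+\alpha_1,\quad\tau=\beta_0+\beta_1,\quad a=\alpha_0-\alpha_1,\quad b=\beta_0-\beta_1.$$

Then $\Sigma_1=\sigma+\tau$, and (4) gives $X+Y=\cos\sigma\cos a+\cos\tau\cos b$. Using (4) again,

$$\begin{aligned}
4XYT_1&=4\prod_{k,l\in\{0,1\}}\cos(\alpha_k+\beta_l)\\
&=\big(\cos\Sigma_1+\cos(a+b)\big)\big(\cos\Sigma_1+\cos(a-b)\big)\\
&=\cos^2\Sigma_1-1+\cos^2a+\cos^2b+2\cos(\sigma+\tau)\cos a\cos b\\
&=\cos^2\Sigma_1-1+(X+Y)^2+(\sin\sigma\cos a-\sin\tau\cos b)^2.
\end{aligned}$$

Drop the last square and subtract $2XY$. ∎

*Proof (of Theorem 1)* It suffices to prove (3) for an ordinary model on the players $1,2,3,4$ with $\|\eta\|^2=v(1234)=1$. Put $L=sX+Y+Z$, and note that $X,Y,Z\le1$.

If $X\le0$, then $L\le2$. If $Y\le0$ or $Z\le0$, then $L\le1+s$. If all three are positive and (5) fails, say $X+Y\le1$, then $L\le\max\{s,1\}+1$. In each case $L\le c(s)$. So we may assume (5).

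Put $t=\sqrt{1-X^2}$. By the Cauchy–Schwarz inequality,

$$Y+Z\le2t\quad\text{implies}\quad L\le sX+2t\le\sqrt{4+s^2}.\tag{8}$$

Hence we may assume that one of $Y,Z$ exceeds $t$, and by symmetry that $Z>t$. Then

$$\Phi=\arccos X+\arccos Z<\pi/2.$$

Put $\gamma=\cos\Phi$ and $r=\sin\Phi$. From $Z=\cos(\Phi-\arccos X)$ we get

$$Z=\gamma X+rt.\tag{9}$$

Squaring $Z-\gamma X=rt$ yields $X^2+Z^2-1+\gamma^2=2\gamma XZ$.

By (4) and (6), $\cos(\alpha_0+\beta_0)\ge X$ and $\cos(\alpha_2+\beta_2)\ge Z$, so $0\le\Sigma_2\le\Phi$. The second inequality of Lemma 2 therefore gives $2T_2-1\ge\gamma$, and Lemma 1 gives $2T_1-1\le-\gamma$. Now the first inequality of Lemma 2 shows that $X^2+Y^2+2\gamma XY\le1$. Equivalently, $(Y+\gamma X)^2\le1-r^2X^2$. Together with (9) this gives

$$Y+Z\le rt+\sqrt{1-r^2X^2}.\tag{10}$$

If $X\le t$, then (10) implies

$$(Y+Z)^2\le2\big(1+r^2(t^2-X^2)\big)\le2(1+t^2-X^2)=4t^2,$$

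and (8) applies.

If $X>t$, then $1/\sqrt2<X\le1$. By (10) and the Cauchy–Schwarz inequality,

$$X(Y+Z)\le t\cdot rX+X\sqrt{1-r^2X^2}\le1.$$

Thus $L\le sX+1/X$. This bound is convex in $X$. At $X=1/\sqrt2$ it equals $(s+2)/\sqrt2\le\sqrt{4+s^2}$, and at $X=1$ it equals $1+s$. This proves (3).

The value $\sqrt{4+s^2}$ is attained by the limit game of Example 1 with $2\theta=\arctan(s/2)$. The value $1+s$ is attained by the weighted majority game with weights $(0,1,2,1,0,\dots,0)$ and quota $3$, which has $X=Z=1$ and $Y=0$. That game is a limit of ordinary games by Proposition 1. ∎

**Corollary 2** *If $n\ge4$, then $\mathcal K^N$ does not contain the interior of $\mathrm{Mon}^N$, and it is not a polyhedral cone.*

*Proof* The graph game of the path violates (3) for every $s>0$. Since $\mathcal K^N$ is closed and $\mathrm{Mon}^N$ is the closure of its interior, the first claim follows.

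If $\mathcal K^N$ were polyhedral, then $\{v\in\mathcal K^N\mid v(N)\le1\}$ would be a polytope. The maximum of $sX+Y+Z$ over it would then be piecewise linear in $s$. By Theorem 1, this maximum is $\sqrt{4+s^2}$ for $0\le s\le3/2$. ∎

Among graph games the path is the only obstruction.

**Proposition 2** *For a graph $G$ on $N$ with at least one edge, the following are equivalent:*

1. *$g_G$ is a limit of ordinary regression games,*
2. *$g_G\in\mathcal K^N$,*
3. *$G$ has no induced path on four vertices.*

*Proof* Point 1 implies point 2 by definition, and point 2 implies point 3 by Theorem 1.

Assume point 3. By Seinsche (1974), the vertices of such a graph, if there are at least two, can be split into two nonempty parts with either all or none of the edges between them. Repeating this, we obtain a rooted binary tree with leaf set $N$. Call an inner node a *join* if all edges between its two parts are present. Two players are adjacent exactly when their lowest common ancestor is a join.

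Let $h(u)$ be one plus the distance of node $u$ from the root. Take orthonormal vectors $\eta$, $\zeta$ and $\zeta_u$, one $\zeta_u$ for each inner node $u$. Put $y_u=\eta$ if $u$ is a join, and $y_u=\zeta_u$ otherwise. Let

$$\xi_i=\zeta+\sum_u\varepsilon^{h(u)}y_u,$$

where the sum is over the nodes $u$ whose right subtree contains $i$. Let $v_\varepsilon$ be the generated game. If $i$ lies to the left of $j$ and their lowest common ancestor is $u$, then

$$\varepsilon^{-h(u)}(\xi_j-\xi_i)\to y_u\qquad(\varepsilon\to0).\tag{11}$$

Hence $v_\varepsilon(S)\to1$ if $S$ contains an edge.

Suppose that $S\neq\emptyset$ contains no edge, and list its members $i_1,\dots,i_k$ from left to right. The lowest common ancestors of consecutive members are distinct, and none of them is a join. The vector $\xi_{i_1}$ and the $k-1$ rescaled consecutive differences in (11) span the same space as the regressors of $S$. They converge to an orthonormal system which is orthogonal to $\eta$. Hence $v_\varepsilon(S)\to0$. ∎

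## 4 Many regressors

For a game $v$, let $D(v)$ be the $n\times n$ matrix with entries $v(ij)$. An ordinary model has as many free parameters as this symmetric matrix has entries on and above the diagonal. Nevertheless, the matrix is strongly constrained.

**Theorem 2** *Every $v\in\mathcal K^N$ satisfies $\|D(v)\|_1\le12\,n\ln(2n)\,v(N)$. Equivalently, for every real $n\times n$ matrix $H$,*

$$\sum_{i,j\in N}h_{ij}\,v(ij)\le12\,n\ln(2n)\,\|H\|\,v(N).\tag{12}$$

*The order is best possible: for every $n\ge2$ there is a limit $v$ of ordinary regression games with $v(N)=1$ and $\|D(v)\|_1\ge\frac1\pi n\ln(2n)-n$.*

The proof represents $D(v)$ by averages of matrices of the following kind.

**Definition 4** Take a rooted binary tree with leaves $1,\dots,m$, and label its inner nodes with complex numbers of modulus at most $1$. Its *tree matrix* has zero diagonal, and its entry $(j,k)$, $j\ne k$, is the label of the lowest common ancestor of $j$ and $k$.

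**Lemma 3** *An $m\times m$ tree matrix $M$ satisfies $\|M\|_1\le2m\ln m$.*

*Proof* We use induction, the case $m=1$ being trivial. Descend from the root, always to a child with the larger number of leaves, until at most $2m/3$ leaves lie below the current node. Let $J$ be the set of these leaves, and $J'$ its complement. Then $|J|=pm$ with $1/3\le p\le2/3$.

For $j\in J$ and $k\in J'$, the lowest common ancestor depends only on $k$. So each of the blocks $J\times J'$ and $J'\times J$ has rank at most one, and trace norm at most $\sqrt{|J||J'|}\le m/2$. The blocks $J\times J$ and $J'\times J'$ are tree matrices. Therefore

$$\|M\|_1\le m+2m\ln m+2m\big(p\ln p+(1-p)\ln(1-p)\big).$$

The expression in the large parentheses is less than $-1/2$ on $[1/3,2/3]$. ∎

**Lemma 4** *Let $z_1,\dots,z_m$ be distinct points of a Euclidean space, and let $\eta$ be a unit vector. The matrix $F$ with zero diagonal and*

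$$f_{jk}=\frac{\langle\eta,z_j-z_k\rangle^2}{\|z_j-z_k\|^2}\qquad(j\ne k)$$

*satisfies $\|F\|_1\le6m\ln m$.*

The entries of $F$ are values of the symbol of a second order Riesz transform. Estimates of this type are known in harmonic analysis, through Geiss et al. (2010) and Randrianantoanina (2002). We give a direct proof, whose averaging step is in the spirit of Dragičević and Volberg (2003).

*Proof* Let $\mathbf i$ be the imaginary unit. First take distinct complex numbers $w_1,\dots,w_m$, and let $\theta_{jk}$ be the argument of $w_j-w_k$. Let $B(w_1,\dots,w_m)$ be the matrix with zero diagonal and off-diagonal entries $e^{2\mathbf i\theta_{jk}}$. We claim that

$$\|B(w_1,\dots,w_m)\|_1\le6m\ln m.\tag{13}$$

Choose $R>\max_j|w_j|$. Draw a sequence of independent lines $\{w\mid\operatorname{Re}(we^{-\mathbf i\varphi})=b\}$, with $(\varphi,b)$ uniform on $[0,2\pi)\times[-R,R]$. Starting with all the points in one group, let each line split every group that it cuts. Almost surely this ends with singletons, and it defines a binary tree. Label each split by the value $e^{2\mathbf i\varphi}$ of its line, and let $M$ be the tree matrix.

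The entry $(j,k)$ of $M$ comes from the first line that separates $w_j$ and $w_k$. Given $\varphi$, a line separates them with probability $|w_j-w_k|\,|\cos(\varphi-\theta_{jk})|/(2R)$. So the angle of the first separating line has density $|\cos(\varphi-\theta_{jk})|/4$. Since

$$\frac14\int_0^{2\pi}e^{2\mathbf i\psi}|\cos\psi|\,d\psi=\frac13,$$

we get $B(w_1,\dots,w_m)=3\,\mathbb EM$. Now (13) follows from Lemma 3.

Next let $g,g'$ be independent standard Gaussian vectors in the Euclidean space, and put

$$W(z)=\big(\langle g,z\rangle+\mathbf i\langle g',z\rangle\big)/\sqrt2.$$

For a unit vector $u$, write $\eta=\langle\eta,u\rangle u+\eta'$. Then $W(\eta')$ is independent of $W(u)$, and $\mathbb EW(\eta')=\mathbb E[W(\eta')^2]=0$. Hence

$$\mathbb E\left[\overline{W(\eta)}^{\,2}\,\frac{W(u)^2}{|W(u)|^2}\right]=\langle\eta,u\rangle^2\,\mathbb E|W(u)|^2=\langle\eta,u\rangle^2.$$

The numbers $W(z_j)$ are almost surely distinct. Taking $u$ in the direction of $z_j-z_k$, we obtain

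$$F=\mathbb E\Big[\overline{W(\eta)}^{\,2}\,B\big(W(z_1),\dots,W(z_m)\big)\Big].$$

The lemma follows from (13) and $\mathbb E|W(\eta)|^2=1$. ∎

*Proof (of Theorem 2)* The two forms of the bound are equivalent by (1), so it suffices to treat an ordinary game.

We may assume that the regressors are linearly independent. Indeed, replace $\xi_i$ by $\xi_i+\delta\zeta_i$, where the $\zeta_i$ are orthonormal and orthogonal to the model. The value of $S$ becomes

$$\|\eta\|^2-\min_\lambda\Big(\big\|\eta-\sum_{i\in S}\lambda_i\xi_i\big\|^2+\delta^2\sum_{i\in S}\lambda_i^2\Big),$$

which tends to $v(S)$ as $\delta\to0$. We may also assume that $\|\xi_i\|=1$ and $\|\eta\|^2=v(N)=1$.

Apply Lemma 4 to the $2n$ points $\xi_1,\dots,\xi_n,-\xi_1,\dots,-\xi_n$. The resulting matrix has the form

$$F=\begin{pmatrix}F'&F''\\F''&F'\end{pmatrix}.$$

For $i\ne j$, the vectors $\xi_i-\xi_j$ and $\xi_i+\xi_j$ are an orthogonal basis of the plane of $\xi_i$ and $\xi_j$. Thus $v(ij)=f'_{ij}+f''_{ij}$. This holds for $i=j$ too, so $D(v)=F'+F''$. The matrix $F$ is orthogonally similar to the direct sum of $F'+F''$ and $F'-F''$. Consequently $\|D(v)\|_1\le\|F\|_1\le12n\ln(2n)$.

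For the lower bound, let $v$ be the weighted majority game with $w_i=i$ and quota $n+1$. Proposition 1 applies to it. Apart from at most $n$ diagonal entries, $D(v)$ is the $0$–$1$ matrix of the relation $i+j\ge n+1$. Up to the order of its columns, this is the triangular matrix of ones, the classical source of logarithmic growth (Kwapień and Pełczyński, 1970). Its singular values are $1/\big(2\sin\frac{(2k-1)\pi}{4n+2}\big)$, $k=1,\dots,n$. Their sum is at least

$$\frac{2n+1}\pi\sum_{k=1}^n\frac1{2k-1}\ge\frac n\pi\ln(2n).$$

The diagonal entries change the trace norm by at most $n$. ∎

A weaker form of (12) holds for super players of bounded size.

**Proposition 3** *For every $d\ge1$ and $\varepsilon>0$ there is a constant $C=C(d,\varepsilon)$ such that, for all $n$, all $v\in\mathcal K_d^N$ and all real $n\times n$ matrices $H$ with $|h_{ij}|\le1$,*

$$\sum_{i,j\in N}h_{ij}\,v(ij)\le\big(3\varepsilon n^2+Cn\|H\|\big)\,v(N).$$

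We use a random projection, as in Johnson and Lindenstrauss (1984), and two published facts.

(a) The fibres of a fixed semialgebraic subset of $\mathbb R^a\times\mathbb R^b$ form a family of finite Vapnik–Chervonenkis (VC) dimension (Goldberg and Jerrum, 1995).

(b) A set of $0$–$1$ vectors of length $n$ and VC dimension at most $r$, any two of which differ in more than $\varepsilon n$ places, has at most $e(r+1)(2e/\varepsilon)^r$ members, where $0<\varepsilon<1$ (Haussler, 1995).

*Proof* We may assume that $\varepsilon<1$ and that $v$ comes from a single model with $\|\eta\|^2=v(N)=1$. By adding zero vectors, give every player exactly $d$ regressors. Let $\Gamma$ be a random linear map from the span of the model to $\mathbb R^k$, whose matrix in orthonormal bases has independent centered Gaussian entries of variance $1/k$.

By the law of large numbers, we can choose $k=k(d,\varepsilon)$ with the following property. On any given subspace of dimension at most $2d+1$, with probability at least $1-\varepsilon$, the map $\Gamma$ multiplies all squared lengths by factors in $[1-\varepsilon,1+\varepsilon]$.

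Let $\rho_{ij}$ be the squared distance of $\Gamma\eta$ from the span of the images of the regressors of $i$ and $j$. Then $|\rho_{ij}-(1-v(ij))|\le\varepsilon$ with probability at least $1-\varepsilon$. Fix a $\Gamma$ for which this fails for at most $\varepsilon n^2$ ordered pairs. Let $E^\tau$ be the $0$–$1$ matrix of the relation $\rho_{ij}\le\tau$. The matrix $\int_0^1E^\tau\,d\tau$ has entries $\max\{1-\rho_{ij},0\}$. The absolute differences between these entries and those of $D(v)$ add up to at most $2\varepsilon n^2$.

The condition $\rho_{ij}\le\tau$ is semialgebraic in $\tau$, $\Gamma\eta$ and the $2d$ image vectors, and its form depends only on $k$ and $d$. By (a), the VC dimension of the rows of $E^\tau$ is bounded in terms of $d$ and $\varepsilon$. Apply (b) to a maximal set of rows that pairwise differ in more than $\varepsilon n$ places. We obtain at most $K=K(d,\varepsilon)$ rows such that every row differs from one of them in at most $\varepsilon n$ places.

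So $E^\tau$ differs in at most $\varepsilon n^2$ entries from a $0$–$1$ matrix of rank at most $K$. Such a matrix has trace norm at most $\sqrt K\,n$. By (1),

$$\sum_{i,j}h_{ij}E^\tau_{ij}\le\varepsilon n^2+\sqrt K\,n\|H\|.$$

Integration over $\tau$ proves the claim with $C=\sqrt K$. ∎

Finally, we apply these bounds to an explicit game. Let $n\equiv1\pmod4$ be prime. In the *Paley graph* $P_n$, distinct players $i$ and $j$ are adjacent if $i-j$ is a square modulo $n$. Let $\Delta(v)$ be the average of $v(ij)$ over the edges minus its average over the non-adjacent pairs of distinct players. For the graph game, $\Delta(g_{P_n})=1$.

**Corollary 3** *Let $n$ run through the primes congruent to $1$ modulo $4$.*

1. *Every $v\in\mathcal K^N$ satisfies $|\Delta(v)|\le30\,n^{-1/2}\ln(2n)\,v(N)$.*
2. *The distance of $g_{P_n}$ from $\mathcal K^N$ is at least $\frac12-23\,n^{-1/2}\ln(2n)$.*
3. *For every fixed $d$, the distance of $g_{P_n}$ from $\mathcal K_d^N$ tends to $\frac12$.*

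*No monotone game $g$ with $g(N)\le1$ has distance greater than $\frac12$ from these cones.*

*Proof* Let $h_{ij}$ be the Legendre symbol of $i-j$ modulo $n$. The matrix $H$ is symmetric, and $H^2$ is $nI$ minus the matrix of ones, so $\|H\|=\sqrt n$. Exactly half of the pairs are edges, hence

$$\sum_{i,j}h_{ij}\,v(ij)=\frac{n(n-1)}2\,\Delta(v).$$

Point 1 follows from (12) for $\pm H$, since $n/(n-1)\le5/4$. In the same way, Proposition 3 gives, for fixed $d$, numbers $\delta_n\to0$ such that $|\Delta(v)|\le\delta_nv(N)$ on $\mathcal K_d^N$.

Suppose that $v$ is at distance $t<1/2$ from $g_{P_n}$. Then $\Delta(v)\ge1-2t$ and $v(N)\le3/2$. A bound $|\Delta(v)|\le\delta\,v(N)$ therefore forces $t\ge\frac12-\frac34\delta$. This gives point 2 and the lower bound in point 3.

If every regressor equals $\eta$ and $\|\eta\|^2=1/2$, then every nonempty coalition has value $1/2$. This ordinary game is within $1/2$ of every monotone game $g$ with $g(N)\le1$. ∎

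Taken together, the results show how much of the density of regression games is due to super players. For at most three players, sums and limits of ordinary models give the same closed cone. From four players on they do not, and the fits of ordinary models obey infinitely many further linear inequalities. As the number of players grows, no fixed bound on the size of the super players gives a worst-case approximation that is asymptotically better than the constant game.
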